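# Scalar Concentration Suffices for the Galerkin Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabannes and Bach bound the error made when the inverse of an operator is estimated from samples by the Galerkin method. Their main theorem is false as printed: both its bias term and its sample-size condition need a correction. We prove the corrected theorem in three elementary steps, for the same operators and test functions and with the same constant in the sampling term. Jensen's inequality replaces matrix concentration and removes a logarithmic dependence on the number of test functions. The printed inequality follows for every problem on which it is true for large samples. We also give a short proof of their bound for random test functions, and correct their convergence rate on the sphere.

## 1 INTRODUCTION

Many learning methods need the leading spectral functions of an operator that is known only through samples. The Galerkin method restricts the operator to $p$ test functions and estimates the resulting matrix by an average over $n$ data points. The main guarantee for this procedure in Cabannes and Bach (2024), hereafter CB, is their Theorem 1. Its proof combines a second-order expansion of a matrix inverse, estimates on fractional powers, and the matrix Bernstein inequality (Tropp, 2015).

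This note shows that none of these tools is needed. Our contributions are the following.

1. We show that Theorem 1 of CB *cannot be proved verbatim*, through two counterexamples with different causes (Propositions 1 and 2).
2. We prove a corrected version from first principles (Theorem 1, proved in Section 3.2). It yields the printed inequality whenever that inequality is true for large $n$. Its bias bound can be an equality, and the constant $4$ in its sample-size condition cannot be lowered to $3.5$.
3. We revisit the two other theorems of CB. The bound for random test functions has a short proof (Theorem 2). The rate announced for the Laplacian fails on the sphere of $\mathbb R^d$ for $d\ge4$, where we find the exact order (Theorem 3).

## 2 SETUP

This section fixes the notation, which follows CB, and recalls the statement under study.

**Data.** The samples $x_1,\dots,x_n$ are independent copies of $X\sim\rho$. The operator $\mathcal L=\sum_i\lambda_i f_ig_i^*$ on $L^2(\rho)$ has singular values $0<\lambda_1\le\lambda_2\le\cdots$. It need not be symmetric or bounded. It satisfies
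$$\langle f,\mathcal Lg\rangle=\mathbb E[H(f,g,X)],$$
where $H$ is bilinear in $(f,g)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Estimator.** Fix test functions $\phi_1,\dots,\phi_p$ and $\psi_1,\dots,\psi_p$, and set $F\alpha=\sum_i\alpha_i\phi_i$ and $G\alpha=\sum_i\alpha_i\psi_i$ for $\alpha\in\mathbb R^p$. Let $\Pi_F,\Pi_G$ be the orthogonal projectors on the ranges of $F,G$, and define
$$\Phi=F^*F,\qquad\Psi=G^*G,\qquad L=F^*\mathcal LG,\qquad\hat L_{ij}=\frac1n\sum_{k=1}^nH(\phi_i,\psi_j,x_k).$$
As the formula for $L$ presupposes, the $\psi_j$ lie in the domain of $\mathcal L$. We have $\mathbb E\hat L=L$. The estimator of $\mathcal L^{-1}$ is $G\hat L^{-1}F^*$.

**Goal.** Assume that $|H(\phi_i,\psi_j,x)|\le H_\infty$ for all $i,j,x$, and that $L$ is invertible. Denote the two projection errors by
$$a=\|(I-\Pi_G)\mathcal L^{-1}\|,\qquad b=\|\mathcal L^{-1}(I-\Pi_F)\|.$$
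Theorem 1 of CB asserts that if
$$n>3\max\big(1,\,p^2H_\infty^2\|L^{-1}\|^{-2}\big)\log(2p/\delta),\tag{1}$$
then, with probability at least $1-\delta$,
$$\|\mathcal L^{-1}-G\hat L^{-1}F^*\|\le3\|\Psi^{1/2}L^{-1}\|\,\|L^{-1}\Phi^{1/2}\|\sqrt{\frac{8p^2H_\infty^2}{3n}\log\frac{2p}\delta}+a+b.\tag{2}$$

## 3 GALERKIN METHOD

This section states the corrected theorem, proves it, and explains why the corrections are needed.

### 3.1 Statistical Efficiency

As $n\to\infty$, the left side of (2) converges almost surely to the bias
$$\beta=\|\mathcal L^{-1}-GL^{-1}F^*\|.$$
No valid bound can therefore have a deterministic term smaller than $\beta$.

**Theorem 1.** *Assume that $|H(\phi_i,\psi_j,x)|\le H_\infty$ for all $i,j,x$, and that $L$ is invertible. Let $\delta\in(0,1)$ and*
$$n\ge4p^2H_\infty^2\|L^{-1}\|^2\log(2/\delta).\tag{3}$$
*With probability at least $1-\delta$, the matrix $\hat L$ is invertible and*
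$$\|\mathcal L^{-1}-G\hat L^{-1}F^*\|\le3\|\Psi^{1/2}L^{-1}\|\,\|L^{-1}\Phi^{1/2}\|\sqrt{\frac{8p^2H_\infty^2}{3n}\log\frac2\delta}+\beta.\tag{4}$$
*Moreover, $\beta\le\kappa b$, where $\kappa=\|I-\mathcal LGL^{-1}F^*\|$. If $\mathcal L$ maps $\operatorname{im}G$ into $\operatorname{im}F$, then $\kappa\le1$.*

**Corollary 1.** *Fix $\rho$, $H$ and test functions as in Theorem 1, and let $\delta\in(0,1)$. If $\beta\le a+b$, then (2) holds with probability at least $1-\delta$ for every $n$ satisfying (3). If $\beta>a+b$, the probability that (2) holds tends to zero as $n\to\infty$.*

*Proof.* In the first case, (4) implies (2). In the second, the two sides of (2) converge almost surely to $\beta$ and $a+b$. ∎

### 3.2 Proof of Theorem 1

Let $\Delta=\hat L-L$.

**Step 1: concentration.** If $|Y|\le H_\infty$, the function $\theta\mapsto\log\mathbb Ee^{\theta(Y-\mathbb EY)}$ and its derivative vanish at $0$. Its second derivative is the variance of $Y$ under a tilted law, so it is at most $H_\infty^2$. The function is thus at most $\theta^2H_\infty^2/2$. Since the samples are independent,
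$$\mathbb Ee^{\theta\Delta_{ij}}\le e^{\theta^2H_\infty^2/(2n)}\qquad\text{for all }\theta\in\mathbb R.$$

The map $u\mapsto\cosh(\theta\sqrt u)$ is a power series with nonnegative coefficients, so it is nondecreasing and convex on $[0,\infty)$. Also, $(\|\Delta\|/p)^2\le p^{-2}\sum_{i,j}\Delta_{ij}^2$, and the right side is an average of $p^2$ numbers. Jensen's inequality for this average gives
$$\mathbb E\cosh\frac{\theta\|\Delta\|}p\le\frac1{p^2}\sum_{i,j}\mathbb E\cosh(\theta\Delta_{ij})\le e^{\theta^2H_\infty^2/(2n)}.$$
Markov's inequality, with $\cosh y\ge e^y/2$ and $\theta=nt/H_\infty^2$, yields $\mathbb P(\|\Delta\|>pt)\le2e^{-nt^2/(2H_\infty^2)}$ for $t>0$. Hence, with probability at least $1-\delta$,
$$\|\Delta\|\le pH_\infty\sqrt{2\log(2/\delta)/n}.\tag{5}$$

**Step 2: inversion.** By (3) and (5), $\|L^{-1}\Delta\|\le1/\sqrt2$. So $\hat L=L(I+L^{-1}\Delta)$ is invertible, and the geometric series gives $\|(I+L^{-1}\Delta)^{-1}\|\le2+\sqrt2$. From $L^{-1}-\hat L^{-1}=L^{-1}\Delta\hat L^{-1}$, we get
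$$G(L^{-1}-\hat L^{-1})F^*=(GL^{-1})\,\Delta\,(I+L^{-1}\Delta)^{-1}\,(L^{-1}F^*).$$
The outer factors have norms $\|\Psi^{1/2}L^{-1}\|$ and $\|L^{-1}\Phi^{1/2}\|$, because $G^*G=\Psi$ and $F^*F=\Phi$. Multiply the four norms, use $(2+\sqrt2)\sqrt2<3\sqrt{8/3}$, and add $\beta$. This proves (4).

**Step 3: bias.** Let $Q=\mathcal LGL^{-1}F^*$. Then $F^*Q=F^*$, that is, $\Pi_F(I-Q)=0$. Therefore
$$\mathcal L^{-1}-GL^{-1}F^*=\mathcal L^{-1}(I-Q)=\mathcal L^{-1}(I-\Pi_F)(I-Q),$$
and $\beta\le b\kappa$. If $\mathcal L$ maps $\operatorname{im}G$ into $\operatorname{im}F$, then $Q=\Pi_FQ=\Pi_F$, so $\kappa\le1$. ∎

### 3.3 Necessity of the Corrections

The next two propositions are proved in Appendices A.1 and A.2.

**The bias.** The first lemma in Appendix A.4 of CB identifies $GL^{-1}F^*$, the inverse of a compression, with $\Pi_G\mathcal L^{-1}\Pi_F$, the compression of the inverse. When these agree, their decomposition
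$$\mathcal L^{-1}-\Pi_G\mathcal L^{-1}\Pi_F=(I-\Pi_G)\mathcal L^{-1}+\Pi_G\mathcal L^{-1}(I-\Pi_F)$$
gives $\beta\le a+b$, so Corollary 1 applies. In general they differ, because a perturbation that is small in $L^2(\rho)$ can carry a large energy.

**Proposition 1.** *Let $\mathcal L$ be the Dirichlet Laplacian on $[0,\pi]$, with $\rho$ uniform. For every $p\ge1$, there are smooth test functions $\phi_i=\psi_i$ that satisfy the assumptions of Theorem 1 and for which*
$$a=b\le(p+1)^{-1/2},\qquad\beta=\kappa b\ge\frac{p+1}{p+2}.$$

For $p\ge5$ this gives $\beta>a+b$, so (2) fails for large $n$. Letting $p$ grow shows that no universal constant in front of $a+b$ repairs it.

**The sample size.** The exponent $-2$ in (1) was presumably meant to be $+2$. Even then, the constant $3$ is too small.

**Proposition 2.** *For every small enough $\delta$ and all large $n$, there is a problem with $p=1$ and $\kappa=1$ that satisfies both (1) and*
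$$n=3.5\,p^2H_\infty^2\|L^{-1}\|^2\log(2/\delta),$$
*and for which (2) fails with probability larger than $\delta$.*

### 3.4 Random Test Functions

Theorem 2 of CB controls $a$ when the $\psi_i$ are independent copies of a random function $\psi$. Let $\Xi=\mathbb E[\psi\psi^*]$, and let $\Pi_p$ project on its first $p$ eigenfunctions, leaving out any with eigenvalue zero. Write $\mathcal L_p^{-1}=\sum_{i\le p}\lambda_i^{-1}g_if_i^*$.

We normalize $M$ as in the appendix of CB; their main text omits the square on $\|\psi\|$ and writes $\Sigma$ for $\Xi$. The version below, proved in Appendix A.3, needs no lower bound on $p$ and has $\log(2/\delta)$ in place of $\log(2p/\delta)$.

**Theorem 2.** *If $\|\psi\|_{L^2(\rho)}^2\le M$ almost surely, then for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|(I-\Pi_G)\mathcal L^{-1}\|\le\lambda_{p+1}^{-1}+\|(I-\Pi_p)\mathcal L_p^{-1}\|+\|\Xi^{-1}\Pi_p\mathcal L_p^{-1}\|\sqrt{\frac{8M^2}{3p}\log\frac2\delta}.$$

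## 4 THE LAPLACIAN EXAMPLE

This section concerns Theorem 3 of CB. That theorem announces the rate $n^{-d/(2d+2)}$, with $p=\sqrt n$, for compactly supported distributions whose Laplacian has polynomial eigenfunctions.

**Specificities.** We take their own example, the uniform distribution on the unit sphere of $\mathbb R^d$, $d\ge2$. As in their Section 7.1, the operator $\mathcal L_0$ is the spherical Laplacian. It corresponds to $H(f,g,x)=\langle\nabla f(x),\nabla g(x)\rangle$ with the tangential gradient. We work on mean-zero functions, where $\mathcal L_0$ is invertible.

The test functions are $\phi_i=\psi_i=k_{x_i}-\int k_{x_i}\,d\rho$ for $i\le p$, with $k_x(y)=((1+x^\top y)/2)^s$. Centering does not change $\hat L$. These functions may be linearly dependent, so we use the pseudo-inverse $\hat L^\dagger$.

**Theorem 3.** *Let $p=\lfloor\sqrt n\rfloor$. There is $c_d>0$ such that every operator $R$ of rank at most $p$ satisfies*
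$$\|\mathcal L_0^{-1}-R\|\ge c_d\,n^{-1/(d-1)}.$$
*Conversely, for $\delta\in(0,1)$ and $n$ large, there is a deterministic degree $s$ such that, with probability at least $1-\delta$,*
$$\|\mathcal L_0^{-1}-G\hat L^\dagger F^*\|\le C_{d,\delta}\begin{cases}n^{-1/2}&d=2,\\ n^{-1/2}\log n&d=3,\\ n^{-1/(d-1)}&d\ge4.\end{cases}$$

The proof is in Appendix A.4. The announced rate is thus attainable for $d\le3$. For $d\ge4$ we have $1/(d-1)<d/(2d+2)$, so no choice of $\sqrt n$ test functions attains it. The argument of CB deduces the summability of $(\lambda_i^{-1})$ from compactness, an implication that fails here.

## 5 RELATED APPROACHES

**Empirical Galerkin matrices.** The closest analyses come from the study of Koopman operators. Nüske et al. (2021) combine entrywise Chebyshev bounds, a union bound, and the standard perturbation of the inverse that we use in Step 2. Colbrook et al. (2023) use entrywise exponential bounds and a union bound. Llamazares-Elias et al. (2024) treat general operators. These works estimate the operator or its Galerkin matrices, whereas (2) concerns its inverse.

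Kostic et al. (2024) already describe earlier analyses, including that of CB, as incomplete for unbounded generators. They study a regularized estimator in an energy norm. We know of no other proof of a corrected form of (2).

**Concentration.** Step 1 opens with the usual proof of the lemma of Hoeffding (1963). A union bound over the entries would then give $\log(2p^2/\delta)$, which does not recover (2) with its constant. The matrix Bernstein inequality gives $\log(2p/\delta)$, and its proof in Tropp (2015) rests on Lieb's concavity theorem.

Dimension-free tails of the shape (5), and the use of the hyperbolic cosine of a norm, appear in the martingale inequalities of Pinelis (1994). Our simplification comes from the entrywise form of the assumption. It lets one familiar convexity step reduce the matrix to its entries, however they depend on each other.

**Projections.** Step 3 is a dual form of the quasi-optimality argument of Babuška (1971), as formulated with oblique projections by Xu and Zikatanov (2003). The proof of Theorem 2 uses the fact that $I-\Pi_G$ annihilates the empirical covariance, as in analyses of the Nyström method (Rudi et al., 2015). It also uses a standard bounded-differences estimate for covariances (e.g., Zwald and Blanchard, 2005).

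## 6 CONCLUSION

Once corrected, the Galerkin error bound follows from a scalar moment bound, Jensen's inequality and two algebraic identities. The sampling term of CB is valid under (3) and can be slightly improved. The bias is not controlled by the $L^2(\rho)$ projection errors alone, and the factor $\kappa$ accounts for the difference.

## APPENDIX

**Limitations.** Like the original proof, Theorem 1 treats the test functions as independent of the samples. Theorem 3 allows data-dependent test functions, but covers only the sphere and uses our own choice of degree.

## A Proofs

### A.1 Proof of Proposition 1

Here $H(f,g,x)=f'(x)g'(x)$. The functions $e_k(x)=\sqrt2\sin(kx)$ form an orthonormal basis, and $\mathcal Le_k=k^2e_k$. Put $m=p+1$ and
$$\phi_1=e_1+m^{-1/2}e_m,\qquad\phi_i=e_i\quad(2\le i\le p).$$
Their derivatives are bounded, and $L=\operatorname{diag}(m+1,2^2,\dots,p^2)$ is invertible. Since $F^*e_1$ is the first coordinate vector,
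$$\beta\ge\langle e_1,(\mathcal L^{-1}-FL^{-1}F^*)e_1\rangle=1-\frac1{m+1}=\frac{p+1}{p+2}.$$

An orthonormal basis of $(\operatorname{im}F)^\perp$ consists of $u=(e_1-\sqrt m\,e_m)/\sqrt{m+1}$ and the $e_k$ with $k>m$. Their images under $\mathcal L^{-1}$ are orthogonal, and that of $u$ is the longest. By self-adjointness,
$$a^2=b^2=\|\mathcal L^{-1}u\|^2=\frac{1+m^{-3}}{m+1}\le\frac1m.$$

Finally, $I-Q$ vanishes on $e_2,\dots,e_p$ and fixes $e_k$ for $k>m$. It maps the plane spanned by $e_1,e_m$ into $\mathbb Ru$ and fixes $u$. On this plane it therefore equals $uw^*$ for some $w$ in the plane with $\|w\|\ge1$. Hence $\kappa=\|w\|$ and
$$\beta=\|\mathcal L^{-1}(I-Q)\|\ge\|\mathcal L^{-1}u\|\,\|w\|=\kappa b.$$
Theorem 1 gives the reverse inequality. ∎

### A.2 Proof of Proposition 2

Let $\ell=\log(2/\delta)$, $z=\sqrt{3.5\,\ell}$, $n>z^2$ and $\mu=z/\sqrt n$. Let $\rho$ be the law on $\{-1,1\}$ with mean $\mu$, and set
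$$H(f,g,x)=x\,\mathbb E[f(X)]\,\mathbb E[g(X)]+\operatorname{Cov}(f(X),g(X)).$$
Then $\mathcal L$ multiplies constants by $\mu$ and fixes mean-zero functions. With $\phi_1=\psi_1=1$, we have $L=\mu$, and $\hat L$ is the sample mean. The quantities $H_\infty,\Phi,\Psi,a,b,\kappa$ all equal $1$. Thus $n=3.5\,\|L^{-1}\|^2\ell$, and (1), which reads $n>3\ell$, holds.

The right side of (2) equals $\sqrt{48/7}\,\mu^{-1}+2$, which is less than $3/\mu$ for large $n$. On the event $0<\hat L<\mu/4$, the left side is at least $1/\hat L-1/\mu>3/\mu$, so (2) fails.

By the central limit theorem for bounded triangular arrays, $\sqrt n(\hat L-\mu)$ converges in law to a standard Gaussian $Z$. The probability of this event therefore tends to $\mathbb P(-z<Z<-3z/4)$. For $z\ge4$, the limit is at least
$$(2\pi)^{-1/2}e^{-(3z/4+1)^2/2}=e^{-\frac{63}{64}\ell-O(\sqrt\ell)}.$$
This exceeds $2e^{-\ell}=\delta$ when $\delta$ is small enough. ∎

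### A.3 Proof of Theorem 2

Let $\hat\Xi=p^{-1}\sum_i\psi_i\psi_i^*$, $Z=\|\Xi-\hat\Xi\|_{\rm HS}$ and $W=\Xi^{-1}\Pi_p\mathcal L_p^{-1}$. Apply $I-\Pi_G$ to
$$\mathcal L^{-1}=(\mathcal L^{-1}-\mathcal L_p^{-1})+(I-\Pi_p)\mathcal L_p^{-1}+\Xi W.$$
Since $(I-\Pi_G)\hat\Xi=0$, we may replace $\Xi$ by $\Xi-\hat\Xi$ in the last term. This gives
$$\|(I-\Pi_G)\mathcal L^{-1}\|\le\lambda_{p+1}^{-1}+\|(I-\Pi_p)\mathcal L_p^{-1}\|+Z\|W\|.$$

We use the inequality of McDiarmid (1989). If a function $Z$ of $p$ independent variables changes by at most $c$ when one variable changes, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-2t^2/(pc^2)}$. Here we can take $c=\sqrt2M/p$, because
$$\|\psi\psi^*-\psi'\psi'^*\|_{\rm HS}^2=\|\psi\|^4+\|\psi'\|^4-2\langle\psi,\psi'\rangle^2\le2M^2.$$
Independence gives $\mathbb EZ^2\le M^2/p$. So $Z\le M(1+\sqrt{\log(1/\delta)})/\sqrt p$ with probability at least $1-\delta$. Finally, by Cauchy–Schwarz,
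$$\big(1+\sqrt{\log(1/\delta)}\big)^2\le\Big(\frac1{\log2}+1\Big)\log\frac2\delta\le\frac83\log\frac2\delta.\qquad∎$$

### A.4 Proof of Theorem 3

We use the following facts on spherical harmonics (Frye and Efthimiou, 2012). Those of degree $j\ge1$ form the eigenspace of $\mathcal L_0$ with eigenvalue $j(j+d-2)$, and this space has dimension of order $j^{d-2}$. Those of degrees $1,\dots,s$ span the space $V_s$ of mean-zero polynomials of degree at most $s$ on the sphere. Hence $\dim V_s\asymp s^{d-1}$ and $\lambda_i\asymp i^{2/(d-1)}$, with constants depending on $d$.

**Lower bound.** The kernel of $R$ contains a unit vector $f$ in the span of the first $p+1$ eigenfunctions. Thus
$$\|\mathcal L_0^{-1}-R\|\ge\|\mathcal L_0^{-1}f\|\ge\lambda_{p+1}^{-1}\ge c_d\,n^{-1/(d-1)}.$$

**The span of the test functions.** Let $s$ be the largest degree with $N:=\dim V_s\le\sqrt{\delta n/12}$. Then $N\le p$ and $s\asymp n^{1/(2d-2)}$, with constants now depending on $\delta$ too.

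Write $k_x(y)=\sum_{|\alpha|\le s}c_\alpha x^\alpha y^\alpha$, where every $c_\alpha$ is positive. For nonzero $f\in V_s$, the polynomial $h(x)=\langle f,k_x\rangle$ satisfies
$$\langle h,f\rangle=\sum_\alpha c_\alpha\langle f,y^\alpha\rangle^2>0.$$
So $h$ is a nonzero analytic function on the sphere, and it vanishes only on a null set. Suppose that $\phi_1,\dots,\phi_i$ do not span $V_s$. Choosing $f$ orthogonal to them shows that $\phi_{i+1}$ almost surely enlarges their span. Therefore $\operatorname{im}F=V_s$ almost surely.

**Change of basis.** Let $f_1,\dots,f_N$ be an orthonormal eigenbasis of $V_s$, and let $U:\mathbb R^N\to V_s$ have columns $u_i=\lambda_i^{-1/2}f_i$. Define
$$A_{ij}(x)=\langle\nabla u_i(x),\nabla u_j(x)\rangle,\qquad K=\frac1n\sum_kA(x_k),$$
so that $\mathbb EK=I$. We have $F=G=UC$ for a matrix $C$ of full row rank, and $\hat L=C^\top KC$. When $K$ is invertible, $\hat L^\dagger=C^\dagger K^{-1}(C^\dagger)^\top$, hence
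$$G\hat L^\dagger F^*=UK^{-1}U^*.$$
The right side no longer involves the random test functions.

**Sampling error.** Put $\Delta=K-I$, $D=\operatorname{diag}(\lambda_i^{-1/2})_{i\le N}$ and $\tau=\sum_{i\le N}\lambda_i^{-1}$. The sum of $A_{ii}(x)$ over one eigenspace is rotation invariant, so it equals its mean. Consequently, for all $x$,
$$\sum_iA_{ii}(x)=N,\qquad\sum_i\lambda_i^{-1}A_{ii}(x)=\tau.$$
Since $n\,\mathbb E\Delta_{ij}^2\le\mathbb EA_{ij}^2\le\mathbb E[A_{ii}A_{jj}]$, we obtain
$$\mathbb E\|\Delta\|_{\rm HS}^2\le\frac{N^2}n,\qquad\mathbb E\|\Delta D\|_{\rm HS}^2\le\frac{N\tau}n,\qquad\mathbb E\|D\Delta D\|_{\rm HS}^2\le\frac{\tau^2}n.$$
Let $\eta=\sqrt{3/(\delta n)}$, so that $\eta N\le1/2$. By Markov's inequality applied three times, with probability at least $1-\delta$,
$$\|\Delta\|\le\tfrac12,\qquad\|\Delta D\|^2\le\eta^2N\tau,\qquad\|D\Delta D\|\le\eta\tau.$$
On this event $\|K^{-1}\|\le2$. The identity $K^{-1}-I=-\Delta+\Delta K^{-1}\Delta$ then gives
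$$\|U(K^{-1}-I)U^*\|=\|D(K^{-1}-I)D\|\le\eta\tau+2\eta^2N\tau\le2\eta\tau.$$

**Conclusion.** We have $\|\mathcal L_0^{-1}-UU^*\|=\lambda_{N+1}^{-1}\le s^{-2}$, so the total error is at most $s^{-2}+2\eta\tau$. The sum $\tau\asymp\sum_{j\le s}j^{d-4}$ is $O(1)$ for $d=2$, $O(\log s)$ for $d=3$, and $O(s^{d-3})$ for $d\ge4$. Substituting $s\asymp n^{1/(2d-2)}$ gives the three rates. ∎
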